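# Optimal heralded reversal of quantum channels on qudit ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a qudit channel which is invertible as a linear map. Bowles, Guţă and Adesso found the best rate at which copies of $C(\rho)$ can be turned deterministically into copies of $\rho$, for $\rho$ near a generic full rank state. We determine how much can be gained when the reversing operation may declare failure. For fixed non-unitary $C$ and fixed trace distance error in $(0,1/2)$, recovering $m$ copies of a completely unknown state with success probability at least $e^{-L}$ takes
$$\Theta\Big(m\log m+\frac{m^2\log^2(2+L)}{1+L}\Big)$$
noisy copies. Heralding thus lowers the cost from $m^2$ to $m\log m$, and no further. For unital qubit channels, with vanishing error and unrestricted success probability, we find the exact constant in front of $m\log m$. For states promised to lie in an open set of full rank states, we characterize the achievable pairs of rate and success exponent in terms of plurisubharmonic functions.

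## 1 Introduction

A quantum channel $C$ on the matrix algebra $\mathbb M=M(\mathbb C^d)$, $d\ge2$, can be undone on a single system in an arbitrary state only if it is unitary. If $C$ is invertible as a linear map, however, its output still determines its input. The noise can then be removed from a large ensemble by sacrificing some of its members:
$$\rho^{\otimes n}\ \overset{C^{\otimes n}}{\longmapsto}\ C(\rho)^{\otimes n}\ \overset{R_n}{\longmapsto}\ \rho^{\otimes m}.\tag{1}$$
Here $C$ is known, $\rho$ is unknown, and the error is measured in trace norm on all $m$ outputs jointly.

Bowles, Guţă and Adesso [1], extending their work on qubits [2], solved this problem locally around a full rank state with non-degenerate spectrum. They used local asymptotic normality [3] to compute the optimal rate $m/n=\Gamma^\star(\rho)$. Recent work gives explicit qubit protocols [4], conversion rates for unitary orbits of mixed states [5], and optimal fidelities for mixed state cloning [6]. All these results concern trace preserving operations.

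The rate of [1] has two limitations. First, for non-unitary $C$ it comes arbitrarily close to zero near the boundary of the state space (compare [7]). It therefore does not give the cost of a device which must work for every $\rho$. Second, it need not bind *heralded* operations, which may declare failure and are judged only when they succeed. Heralding is known to help in cloning and purification with finitely many copies [8], in estimation [9], in the replication of pure clock states [10], and in transformations of known states [11].

We determine how much it helps in problem (1). The dimension is fixed and $C$ is invertible throughout.

- If $C$ is not unitary, the number of copies needed to solve (1) for all states, with fixed error in $(0,1/2)$ and success probability at least $e^{-L}$, has the order
$$G(m,L):=m\log m+\frac{m^2\log^2(2+L)}{1+L}\tag{2}$$
for all $m\ge2$ and $0\le L\le\infty$ (Theorem 4.1).

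- If $C$ is a unital qubit channel whose Bloch matrix has least singular value $\eta\in(0,1)$, the optimal number for all states, with vanishing error and unrestricted success probability, is asymptotic to $\frac{1-\eta^2}{2\eta}\,m\log m$ (Theorem 5.1). This includes the phase flip channel studied in [1].

- On an open set $\Omega$ of full rank states, a rate and a success exponent are jointly achievable exactly when a certain inequality has a plurisubharmonic solution (Theorem 4.2). The rate $\inf_\Omega\Gamma^\star$ cannot be exceeded with success probability $e^{-o(n)}$. It can be exceeded with exponentially small success probability whenever $\Omega$ stays away from the boundary (Corollary 4.3).

The quadratic cost at $L=0$ is elementary, and reflects the boundary behaviour of noisy coins found by Ferrie and Blume-Kohout [12]. Our constructions borrow three tools: the Poisson estimator of an exponential [13], random purification [14] as applied to cloning in [15], and Tian's peak sections [16]. The logarithmic cost, its constant and the two trade-offs appear to be new.

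Section 2 proves a lower bound for a classical coin, and section 3 recalls the tools needed for coherent protocols. Section 4 contains the results for qudits, section 5 treats qubits, and section 6 concludes. The longer proofs are in the appendices.

## 2 Heralded reversal of a noisy coin

### 2.1 Heralded operations

Let $\mathcal S$ be the set of states on $\mathbb C^d$ and $\mathcal S_+$ the set of full rank states. A heralded operation is a completely positive, trace non-increasing map $R:\mathbb M^{\otimes n}\to\mathbb M^{\otimes m}$. Its success probability and error are
$$p(\rho)=\operatorname{Tr}R\big(C(\rho)^{\otimes n}\big),\qquad e(\rho)=\frac12\Big\|\frac{R(C(\rho)^{\otimes n})}{p(\rho)}-\rho^{\otimes m}\Big\|_1 .$$
We always require $p>0$ on the states under consideration. For $L=\infty$ the condition $p\ge e^{-L}$ imposes nothing more, and the second term of (2) is read as zero.

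Logarithms are natural, $D$ is the relative entropy, and $|X|$ is the Hilbert–Schmidt norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which do not depend on $m$, $n$, $L$ or the unknown state.

### 2.2 The lower bound

Fix $q_0\in(0,1)$ and $0<\eta\le1-q_0$. We are given $n$ tosses of a coin with bias $q(\lambda)=q_0+\eta\lambda$, where $\lambda\in[0,1]$ is unknown. A heralded procedure has error $\varepsilon$ if, for every $\lambda$, its output conditioned on success is within total variation distance $\varepsilon$ of $\mathrm{Bin}(m,\lambda)$.

**Theorem 2.1.**

(a) *Fix $\varepsilon<1/2$. A procedure with error $\varepsilon$ and success probability at least $e^{-L}$ for all $\lambda$ has $n\gtrsim G(m,L)$.*

(b) *If $q_0=(1-\eta)/2$ and the error tends to zero as $m\to\infty$, then*
$$\liminf_{m\to\infty}\frac{n}{m\log m}\ge\frac{1-\eta^2}{2\eta}.$$

*Proof.* Let $w(y)$ be the probability of accepting $y\in\{0,1\}^n$. Conditioned on success, the tosses have law
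$$Q_\lambda(y)\propto w(y)\,e^{\theta(\lambda)\sum_i y_i},\qquad \theta=\log\frac q{1-q}.$$
The output is obtained from $Q_\lambda$ by a Markov kernel independent of $\lambda$. Let $\mu(\lambda)\in[0,n]$ be the mean of $\sum_iy_i$ under $Q_\lambda$. Then
$$D(Q_\lambda\|Q_{\lambda'})+D(Q_{\lambda'}\|Q_\lambda)=\big(\theta(\lambda')-\theta(\lambda)\big)\big(\mu(\lambda')-\mu(\lambda)\big).\tag{3}$$
In particular $\mu$ is nondecreasing.

(a) For bounded $m$ it suffices that $n\ge1$, so let $m$ be large. Choose $A$ with $1-e^{-A/2}>2\varepsilon$, and put $\lambda_j=Aj^2/m$ for $0\le j\le j_*:=\lfloor\sqrt{m/(2A)}\rfloor$. The Hellinger affinity of $\mathrm{Bin}(m,\lambda_j)$ and $\mathrm{Bin}(m,\lambda_{j+1})$ is at most $e^{-A/2}$. Hence $Q_{\lambda_j}$ and $Q_{\lambda_{j+1}}$ are at distance at least $1-e^{-A/2}-2\varepsilon>0$.

Since $\theta(\lambda_{j+1})-\theta(\lambda_j)\lesssim(j+1)/m$, Pinsker's inequality and (3) give $\mu(\lambda_{j+1})-\mu(\lambda_j)\gtrsim m/(j+1)$. Summing,
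$$\mu(\lambda_j)-\mu(0)\gtrsim m\log(1+j).\tag{4}$$
Taking $j=j_*$ yields $n\gtrsim m\log m$. This settles the case $L\ge m\log m$.

For smaller $L$, note that $Q_\lambda\le e^L\,\mathrm{Ber}(q)^{\otimes n}$. Superadditivity and convexity of relative entropy, followed by Pinsker's inequality, give $2n(\mu/n-q)^2\le L$. Therefore (4) implies
$$m\log(1+j)\lesssim\sqrt{nL}+nj^2/m .$$
Take $j=\lceil(1+L)^{1/4}\rceil\le j_*$. If the first term on the right is the larger, then $n\gtrsim m^2\log^2(2+L)/(1+L)$. Otherwise $n\gtrsim m^2\log(2+L)/\sqrt{1+L}$, which is stronger up to a constant.

(b) Put
$$\beta:=\theta'(0)=\frac{4\eta}{1-\eta^2},\tag{5}$$
and take $\lambda_j=j^2/m$ with $\log m\le j\le\sqrt m/\log m$. Along any sequence of such $j$, the outputs at $\lambda_j$ and $\lambda_{j+1}$, rescaled by $k\mapsto(k-j^2)/j$, converge weakly to $N(0,1)$ and $N(2,1)$. By data processing and lower semicontinuity, the left side of (3) is at least $4-o(1)$, uniformly in $j$.

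As $\theta(\lambda_{j+1})-\theta(\lambda_j)\sim2\beta j/m$, summation gives
$$\mu(\tfrac12)-\mu(0)\ge(1-o(1))\,\frac{m\log m}\beta .$$
Exchanging heads and tails gives the same bound for $\mu(1)-\mu(\frac12)$. The sum of the two is at most $n$. ∎

## 3 Quick review of purifications and potentials

The right logarithmic derivative Fisher information is the Hermitian form $J_\rho(X)=\operatorname{Tr}X\rho^{-1}X^*$ on complex traceless matrices. In the coordinates of [1], the matrices called $\boldsymbol\varsigma$ and $\boldsymbol\varrho$ there are the inverses of the forms $J_\rho$ and $J_{C(\rho)}\circ C$. The rate of [1] is therefore
$$\Gamma^\star(\rho)=\min_{X\ne0,\ \operatorname{Tr}X=0}\frac{J_{C(\rho)}(C(X))}{J_\rho(X)}.\tag{6}$$
This expression makes sense on all of $\mathcal S_+$, because the invertible map $C$ sends interior points of $\mathcal S$ to interior points. We shall use the standard bounds
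$$\tfrac12\|\tau^{\otimes m}-\rho^{\otimes m}\|_1\le\sqrt{mD(\tau\|\rho)/2},\qquad D(\tau\|\rho)\le J_\rho(\tau-\rho).\tag{7}$$

Identify $\mathbb M$ with $\mathbb C^d\otimes\mathbb C^d$, so that a matrix $g$ with $|g|=1$ is a purification of $gg^*$. The projective space $\mathbb P$ of $\mathbb M$ has complex dimension $\nu=d^2-1$.

**Theorem 3.1** (random purification [14]). *For each $n$ there is a channel which, for every state $\sigma$, maps $\sigma^{\otimes n}$ to the average of $|g\rangle\langle g|^{\otimes n}$ over $g=\sigma^{1/2}U$, with $U\in U(d)$ Haar distributed.*

Write $\partial_Z$ for the derivative $\partial/\partial z$ along the complex line $g+zZ$. A continuous function $u$ is plurisubharmonic if $\partial_Z\bar\partial_Zu\ge0$ as a distribution, for all $Z$.

Suppose that $u=\log|g|^2+f$, with $f$ smooth on $\mathbb P$, and that $\partial_Z\bar\partial_Zu(g)>0$ whenever $Z\notin\mathbb Cg$. Then $u$ defines a metric of positive curvature on $\mathcal O(1)$. Sections of $\mathcal O(n)$ are functions with $s(cg)=c^ns(g)$, and have pointwise norm $|s|_n=|s|e^{-nu/2}$. The holomorphic sections are the homogeneous polynomials of degree $n$.

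**Theorem 3.2** (Hörmander's estimate; see [17, Chapter VIII]). *For such $u$ and all large $n$, every smooth $\bar\partial$-closed $\mathcal O(n)$-valued $(0,1)$-form $\alpha$ on $\mathbb P$ equals $\bar\partial v$ for a smooth section $v$. This section depends linearly on $\alpha$ and satisfies $\|v\|_{L^2}\lesssim\|\alpha\|_{L^2}$.*

Applied componentwise, the theorem holds for vector valued forms with the same constant.

## 4 Optimal heralded reversal on qudit ensembles

### 4.1 Arbitrary states

Let $N(m,\varepsilon,L)$ be the least $n$ for which some heralded operation has $e(\rho)\le\varepsilon$ and $p(\rho)\ge e^{-L}$ for all $\rho\in\mathcal S$.

**Theorem 4.1.** *Let $C$ be invertible and not unitary, and let $0<\varepsilon<1/2$. For all $m\ge2$ and $0\le L\le\infty$,*
$$N(m,\varepsilon,L)\asymp m\log m+\frac{m^2\log^2(2+L)}{1+L},$$
*with constants depending only on $C$ and $\varepsilon$. The upper bound is attained by applying one fixed measurement to each noisy copy separately.*

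*Proof of the lower bound.* We first show that some singular state $\rho_0$ has $C(\rho_0)>0$. Otherwise $C(\mathcal S_+)=C(\mathcal S)\cap\mathcal S_+$ is both open and closed in $\mathcal S_+$, so $C$ is an affine bijection of $\mathcal S$. Such a map is a unitary or antiunitary conjugation [18]. The first is excluded by assumption and the second by complete positivity.

Let $\psi$ be a unit vector in the kernel of $\rho_0$. Put $\rho_\lambda=(1-\lambda)\rho_0+\lambda|\psi\rangle\langle\psi|$ and $\sigma_\lambda=C(\rho_\lambda)$. Since $\sigma_0>0$, the matrix $\sigma_{-b}$ is a state for some $b>0$, and
$$\sigma_\lambda=(1-q)\sigma_{-b}+q\sigma_1,\qquad q=\frac{\lambda+b}{1+b}.$$
Thus $\sigma_\lambda^{\otimes n}$ can be prepared from $n$ tosses of a noisy coin. Apply $R$ and count the outputs found in the state $\psi$. Conditioned on success, the count is within $\varepsilon$ of $\mathrm{Bin}(m,\lambda)$, so Theorem 2.1(a) applies. ∎

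The upper bound is proved in Appendix A. The protocol makes an ordinary estimate $\tau$ and accepts it with a probability that depends on further data. The accepted estimate lies within relative entropy $O(1/m)$ of $\rho$, once both are mixed with a fraction $O(1/m)$ of the maximally mixed state.

### 4.2 Full rank states

Let $\Omega\subset\mathcal S_+$ be nonempty and relatively open. A rate $\Gamma>0$ and an exponent $E:\Omega\to[0,\infty)$ are *achievable* if there are heralded operations $R_n$ with $m_n$ outputs such that
$$m_n/n\to\Gamma,\qquad e_n(\rho)\to0,\qquad-\tfrac1n\log p_n(\rho)\to E(\rho)\qquad\text{for all }\rho\in\Omega .$$

A *potential* is a continuous plurisubharmonic function on $GL_d(\mathbb C)$ of the form
$$u(g)=\log|g|^2+\phi\big(gg^*/|g|^2\big),\qquad\phi:\mathcal S_+\to(-\infty,0].$$
Put $\rho_g=C^{-1}(gg^*)/|g|^2$, and say that $g$ lies *over* a set of states if $\rho_g$ belongs to that set. For $g$ over $\Omega$ define
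$$H_g(Z)=J_{\rho_g}(\partial_Z\rho_g).$$
This form vanishes exactly for $Z\in\mathbb Cg$. It defines a smooth Hermitian metric on the part of $\mathbb P$ over $\Omega$.

**Theorem 4.2.** *Let $C$ be invertible. The pair $(\Gamma,E)$ is achievable on $\Omega$ if and only if there is a potential with $\phi\circ C=-E$ on $\Omega$ such that, as distributions over $\Omega$,*
$$\partial_Z\bar\partial_Zu\ \ge\ \Gamma\,H(Z)\qquad\text{for all }Z\in\mathbb M.\tag{8}$$
*The convergence can then be made uniform on compact subsets of $\Omega$. If $p_n$ is only required to be positive, a rate $\Gamma$ is achievable if and only if some potential satisfies (8).*

The proof is in Appendix B. Inequality (8) is imposed only over $\Omega$, but $u$ must be plurisubharmonic on all of $GL_d(\mathbb C)$. This global condition is what limits the gain from heralding.

**Corollary 4.3.** *A rate $\Gamma>0$ is achievable with $p_n(\rho)=e^{-o(n)}$ for all $\rho\in\Omega$ if and only if $\Gamma\le\inf_\Omega\Gamma^\star$. If the closure of $\Omega$ lies in $\mathcal S_+$, a strictly larger rate is achievable with a bounded exponent.*

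*Proof.* We have $\partial_Z\bar\partial_Z\log|g|^2=J_{C(\rho_g)}(C(\partial_Z\rho_g))$, and $\partial_Z\rho_g$ ranges over all traceless matrices. For $E=0$, condition (8) therefore says $\Gamma\le\inf_\Omega\Gamma^\star$, by (6). In that case $\phi=0$ is a solution.

For the second claim, take $\chi\in C_c^\infty(\mathcal S_+)$ equal to $1$ on $C(\Omega)$, and put $\phi(\sigma)=-t\chi(\sigma)\log\det\sigma-\text{const}$. This is a smooth function on $\mathbb P$, so it defines a potential for small $t>0$. Since $\log|\det g|^2$ is pluriharmonic, (8) holds with $\Gamma=(1+td)\inf_\Omega\Gamma^\star$. The infimum is positive by compactness. ∎

## 5 Example: the phase flip and other unital qubit channels

A unital qubit channel acts on Bloch vectors by a real $3\times3$ matrix. Let $\eta$ be its least singular value. The channel is invertible and non-unitary exactly when $0<\eta<1$.

**Theorem 5.1.** *Let $C$ be a unital qubit channel with $0<\eta<1$. There are heralded operations with $p>0$ on $\mathcal S$ and $\sup_{\mathcal S}e\to0$ as $m\to\infty$ which use*
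$$n=\Big(\frac{1-\eta^2}{2\eta}+o(1)\Big)\,m\log m$$
*copies. No smaller constant is possible.*

For the converse, restrict to the diameter of the Bloch ball which is contracted by $\eta$. The noisy states on it commute and form a coin with bias $(1-\eta)/2+\eta\lambda$, so Theorem 2.1(b) applies. The construction is in Appendix C. Thus the whole Bloch ball costs, to leading order, no more than its worst diameter.

For the phase flip channel with flip probability $\kappa\in(0,1/2)$ we have $\eta=1-2\kappa$, and hence
$$n\sim\frac{2\kappa(1-\kappa)}{1-2\kappa}\,m\log m .$$
By Theorem 4.1, a deterministic device needs order $m^2$ copies even at constant error.

## 6 Conclusions

On open sets of full rank states, the rate of [1] survives all subexponential postselection, and Theorem 4.2 gives the exact price of exceeding it. On the whole state space, heralding reduces the cost of reversing an invertible non-unitary channel from $m^2$ to $m\log m$. It never gives a positive rate there.

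These are gains per successful run. Since $e^LG(m,L)\gtrsim m^2$, repeating until success does not improve the order of the worst case expected cost, in line with the analogous conclusion for metrology [19]. We have not determined the constant in front of $m\log m$ beyond unital qubit channels, or the dependence of the constants on $d$.

## Appendix A. Proof of the upper bound in Theorem 4.1

Measure $C(\rho)$ with a fixed informationally complete measurement and apply linear inversion. This gives a random Hermitian matrix $X$ of trace one, with finitely many values and $\mathbb EX=\rho$. Averaging $O(m^2)$ samples and projecting onto $\mathcal S$ gives a state $\tau$ with $\mathbb E\|\tau-\rho\|_1\le\varepsilon/m$. Preparing $\tau^{\otimes m}$ proves the bound when $L$ is below any fixed constant.

For larger $L$ we use a large parameter $M$ and set
$$1\le x\le\frac{c_0M}{\log M},\qquad\ell=\log(2+x),\qquad n_0=\lceil M^2/x\rceil,$$
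where $c_0$ is a small constant. Until the choice of $M$ at the end, constants depend only on $C$.

**The proposal.** Average $n_0$ samples of $X$, and add Gaussian noise of variance $1/n_0$ in each of $\nu$ orthonormal traceless Hermitian directions. Call the result $\tau$, and put $t=n_0|\tau-\rho|^2$. For some constant $\gamma\in(0,1]$, the density of $\tau$ satisfies
$$n_0^{\nu/2}e^{-t/2}\lesssim\pi_\rho(\tau)\lesssim n_0^{\nu/2}e^{-2\gamma t}.\tag{A.1}$$
The lower bound is Jensen's inequality. For the upper bound, split according to whether the sample mean is within $|\tau-\rho|/2$ of $\rho$, and use Hoeffding's inequality. Declare failure if $\tau\notin\mathcal S$.

**The weight.** Define $h,f$ on $[0,\infty)$ by $h(0)=f(0)=0$ and
$$h'(\lambda)=M\log(1+M\lambda),\qquad f'(\lambda)=\big(h'(\lambda)-\gamma n_0\lambda\big)_+ .$$
With $a=M\lambda$ we have $f'\le M(\log(1+a)-\gamma a/x)_+$. This vanishes once $a$ exceeds a constant times $x\ell$. Hence
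$$0\le f'\lesssim M\ell,\qquad0\le f\lesssim x\ell^2.\tag{A.2}$$

Write $B_f=\operatorname{Tr}[f(\rho)-f(\tau)-f'(\tau)(\rho-\tau)]$, and likewise $B_h$. The function $(h-f)'=\min(h',\gamma n_0\lambda)$ is nondecreasing and concave. Its slope at zero is at most $\gamma n_0$, so it is $\gamma n_0$-Lipschitz. Expanding in the eigenbases of $\rho$ and $\tau$ gives
$$0\le B_h-B_f\le\gamma t/2,\qquad0\le B_h\le M^2|\tau-\rho|^2/2.\tag{A.3}$$
Moreover $B_h=(M+d)D(\tilde\rho\|\tilde\tau)$, where $\tilde\rho=(\mathbf 1+M\rho)/(M+d)$ and $\tilde\tau$ is defined in the same way. Consequently
$$V(\tau):=B_h+t$$
is a nonnegative convex function on $\mathcal S$ with $V(\rho)=0$.

**The acceptance rule.** Draw $k\sim\mathrm{Poisson}(n_0)$. With fresh samples $X_i$, define
$$\xi_i=\frac{\operatorname{Tr}f'(\tau)(X_i-\tau)}{n_0},\qquad Y=e^{\operatorname{Tr}f(\tau)-L_0}\prod_{i=1}^k(1+\xi_i),$$
where $L_0$ is a large constant times $x\ell^2$. By (A.2), $|\xi_i|\lesssim x\ell/M$ and $n_0\xi_i^2\lesssim x\ell^2$. Choose $c_0$ so that $|\xi_i|\le1$, which makes $Y\ge0$.

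If $k>8n_0$, fail without taking the samples. Otherwise accept with probability $\min(1,Y)$ and output $\tau^{\otimes m}$. At most $9n_0$ copies are used.

Given $\tau$, the Poisson generating function yields
$$y:=\mathbb EY=e^{\operatorname{Tr}f(\rho)-L_0-B_f},\qquad\mathbb EY^2=y^2e^{n_0\mathbb E\xi_1^2}.$$
By Markov's inequality,
$$\mathbb E[Y;k>8n_0]=y\,\Pr\big[\mathrm{Poisson}(n_0(1+\mathbb E\xi_1))>8n_0\big]\le y/4 .$$
The acceptance probability is always at most $y$. If $V(\tau)\le1$, then $|B_f|\le1$ by (A.3), and the choice of $L_0$ gives $\mathbb EY^2\le y$. Since $\min(1,Y)\ge Y-Y^2/4$, the acceptance probability is then at least $y/2$.

**Error and success probability.** Put $W=n_0^{\nu/2}e^{\operatorname{Tr}f(\rho)-L_0}$. By (A.1) and (A.3), the unnormalized density of accepted estimates is $\lesssim We^{-\gamma V}$ on $\mathcal S$, and $\gtrsim W$ on $S_1=\{\tau\in\mathcal S:V\le1\}$.

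By convexity, $\{V\le s\}\subset\rho+s(S_1-\rho)$ for $s\ge1$. Therefore
$$\int_{\mathcal S}Ve^{-\gamma V}\le\sum_{s=1}^\infty s^{\nu+1}e^{-\gamma(s-1)}\operatorname{vol}S_1\lesssim\operatorname{vol}S_1,$$
and so $\mathbb E[V\mid\text{success}]\lesssim1$. Replacing $\rho,\tau$ by $\tilde\rho,\tilde\tau$ and using (7), we obtain
$$e(\rho)\le 2md/M+O\big(\sqrt{m/M}\big).$$

Since $V\lesssim M^2|\tau-\rho|^2$, the set $S_1$ contains $\rho+(c/M)(\mathcal S-\rho)$ for a constant $c>0$. Hence $p(\rho)\gtrsim x^{-\nu/2}e^{-L_0}$, and so $p(\rho)\ge e^{-c_1x\ell^2}$ for a constant $c_1$.

Now take $M=Am$, with $A$ large enough that $e\le\varepsilon$ and $c_0M/\log M\ge1$. For $L\ge c_1\log^23$, let $x$ be the largest admissible value with $c_1x\ell^2\le L$. Then
$$x\gtrsim\min\Big\{\frac M{\log M},\frac{1+L}{\log^2(2+L)}\Big\},$$
which gives $9n_0\lesssim G(m,L)$. ∎

## Appendix B. Proof of Theorem 4.2

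### B.1 Necessity

Let $\phi_n(\sigma)=\frac1n\log\operatorname{Tr}R_n(\sigma^{\otimes n})\le0$. If $\sigma\le e^t\sigma'$, then $\phi_n(\sigma)\le\phi_n(\sigma')+t$. Thus the $\phi_n$ are locally equicontinuous on $\mathcal S_+$. They converge on $C(\Omega)$, so a subsequence converges locally uniformly on $\mathcal S_+$ to some $\phi\le0$ with $\phi\circ C=-E$.

If nothing is assumed about $p_n$, first rescale $R_n$ so that $\sup\phi_n=0$. Then $\phi_n(\mathbf 1/d)\ge-\log d$, and we again obtain a limit. The rest of the argument uses only complete positivity.

Apply a Stinespring operator of $R_n$ to the purification $g^{\otimes n}$. The result is a vector valued polynomial $F(g)$, and
$$u_n(g):=\tfrac1n\log|F(g)|^2=\log|g|^2+\phi_n(gg^*/|g|^2)$$
is plurisubharmonic. Hence the limit $u$ is a potential.

Fix $Z$ and write $\partial=\partial_Z$. The conditional output $\omega_g$ is a marginal of $|F\rangle\langle F|/|F|^2$. Let $F_\perp$ be the component of $\partial F$ orthogonal to $F$. Then
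$$n\,\partial\bar\partial u_n=\frac{|F_\perp|^2}{|F|^2},\qquad\partial\frac{|F\rangle\langle F|}{|F|^2}=\frac{|F_\perp\rangle\langle F|}{|F|^2}.$$
For any operator $A$ on the output, expanding $|F_\perp-AF|^2\ge0$ gives
$$n\,\partial\bar\partial u_n\ge2\operatorname{Re}\operatorname{Tr}(A^*\partial\omega_g)-\operatorname{Tr}(\omega_gA^*A).\tag{B.1}$$

Let $\chi\ge0$ be a smooth function with compact support over $\Omega$. Let $S$ be the sum of $(\partial\rho_g)\rho_g^{-1}$ over the $m$ tensor factors, so that
$$\partial\rho_g^{\otimes m}=S\rho_g^{\otimes m},\qquad\operatorname{Tr}\rho_g^{\otimes m}S^*S=mH_g(Z).$$
Write $S=\sqrt m(Q_1+iQ_2)$ with $Q_1,Q_2$ Hermitian. For fixed $\Lambda\ge1$ choose
$$A=\sqrt m\,\Lambda\big(\sin(Q_1/\Lambda)+i\sin(Q_2/\Lambda)\big).$$
On the support of $\chi$ we have $\|A\|\le2\Lambda\sqrt m$ and, by Duhamel's formula, $\|\partial A^*\|=O(m)$.

Integrate (B.1) against $\chi$ and move the derivative from $\omega_g$ to $\chi A^*$. By dominated convergence, replacing $\omega_g$ by $\rho_g^{\otimes m}$ changes the result by $o(m)$. Moving the derivative back gives
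$$n\int u_n\,\partial\bar\partial\chi\ge\int\chi\Big[mH_g(Z)-\operatorname{Tr}\rho_g^{\otimes m}(S-A)^*(S-A)\Big]-o(m).$$

Each $Q_j$ is a normalized sum of independent, centred, bounded observables, so its fourth moment is bounded. Since $|z-\Lambda\sin(z/\Lambda)|\le z^2/\Lambda$, the subtracted term is $O(m/\Lambda^2)$. Divide by $n$, let $n\to\infty$, and then let $\Lambda\to\infty$. This proves (8).

### B.2 Sufficiency

Fix a compact $K\subset\Omega$, a compact neighbourhood $K'\subset\Omega$ of $K$, a rate $0<\Gamma'<\Gamma$, and $\delta>0$. We construct operations with $m=\lfloor\Gamma'n\rfloor$ such that, uniformly on $K$,
$$e_n=O(n^{-1/2}),\qquad\big|\tfrac1n\log p_n+E\big|\le\delta+o(1).\tag{B.2}$$
A diagonal argument in $K,\Gamma',\delta$ then proves the theorem. Constants below may depend on these choices and on $u$.

**Smoothing.** Being locally bounded above, $u$ extends plurisubharmonically across $\{\det g=0\}$ [17, Chapter I]. Average $u(ag)$ over unitaries $a$ of the Hilbert space $\mathbb M$, with a smooth density supported near the identity. The average is smooth, because this group acts transitively on spheres. Then take a convex combination with $\log|g|^2$, giving the latter a small positive weight.

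Over $K'$, the original $u$ is continuous and $H$ is a continuous positive definite metric. We may therefore replace $u$ by a function $\log|g|^2+f$ with the following properties:

- $f\le0$ is smooth on $\mathbb P$, and the hypothesis of Theorem 3.2 holds;
- over $K'$, the form $\partial\bar\partial u-\Gamma'H$ is positive definite on $\mathbb P$, and $|f(g)+E(\rho_g)|\le\delta$.

The new $f$ need not be a function of $gg^*$.

**A local solution.** Let $x$ lie over $K'$ with $|x|=1$, and use the chart $g=x+Z$, $Z\perp x$. Put $X=C^{-1}(Zx^*)=\partial_Z\rho_x$ and
$$h_x(Z)=\rho_x^{1/2}+X\rho_x^{-1/2}\in\mathbb M .$$
This is holomorphic in $Z$, and $|h_x(Z)|^2=1+H_x(Z)$. Both $\tau_x(Z):=h_xh_x^*/|h_x|^2$ and $\rho_{x+Z}$ equal $\rho_x+X+X^*+O(|Z|^2)$. Hence
$$\tau_x(Z)=\rho_{x+Z}+O(|Z|^2).\tag{B.3}$$

Taylor's formula gives a holomorphic polynomial $q_x$ of degree at most two, with $q_x(0)$ real, such that
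$$u(x+Z)=2\operatorname{Re}q_x(Z)+\partial_Z\bar\partial_Zu(x)+O(|Z|^3).$$
Define a local holomorphic section of $\mathcal O(n)$ with values in $\mathbb M^{\otimes m}$ by
$$F_x(x+Z)=e^{nq_x(Z)}h_x(Z)^{\otimes m}.$$
Since $\partial\bar\partial u-\Gamma'H$ is positive definite, there are $r,c_1,c_2>0$, independent of $x$, such that for large $n$
$$e^{-c_2n|Z|^2}\le|F_x|_n^2\le e^{-c_1n|Z|^2}\qquad(|Z|\le2r).\tag{B.4}$$

**A polynomial solution.** Let $\chi(|Z|)\in[0,1]$ be a smooth cutoff equal to $1$ for $|Z|\le r$ and to $0$ for $|Z|\ge2r$. By (B.4), $\bar\partial(\chi F_x)$ is exponentially small. Theorem 3.2 gives $v_x$, exponentially small in $L^2$, such that $P_x=\chi F_x-v_x$ is a homogeneous polynomial of degree $n$. It depends continuously on $x$.

On a ball of radius $1/n$ the weight $e^{-nu}$ varies by a bounded factor. The mean value inequality therefore bounds a holomorphic section at the centre by $O(n^\nu)$ times its $L^2$ norm on the ball. At points with $|Z|\le r/2$, apply this to $v_x$, which is holomorphic near them. At all other points apply it to $P_x$, whose $L^2$ norm outside $\{|Z|\le r/4\}$ is exponentially small. For some $c>0$ we get
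$$\sup_{\mathbb P}|P_x-\chi F_x|_n=O(e^{-cn}).\tag{B.5}$$

**The operation.** Write $P_x(g)=A_xg^{\otimes n}$, with $A_x:\mathrm{Sym}^n\mathbb M\to\mathbb M^{\otimes m}$ linear. Since $f\le0$, we have $|P_x(g)|\le2$ for $|g|=1$ and large $n$. Averaging over $g$ gives
$$\operatorname{Tr}A_x^*A_x\le4\dim\mathrm{Sym}^n\mathbb M\le4(n+1)^\nu .$$
Let $dx$ be the uniform probability measure on the unit sphere, restricted to the points over $K'$. Then
$$\omega\longmapsto\frac1{4(n+1)^\nu}\int A_x\,\omega\,A_x^*\,dx$$
is completely positive and trace non-increasing. Let $R_n$ consist of random purification (Theorem 3.1), this map, and the partial trace over the $m$ purifying systems.

Consider a unit purification $g$ of $C(\rho)$ with $\rho\in K$. For $x$ near $g$ in $\mathbb P$, define $Z\perp x$ by $g\in\mathbb C(x+Z)$. Thus $|Z|$ is the tangent of the Fubini–Study distance between $x$ and $g$. By (B.5), the unnormalized output on $g^{\otimes n}$ is
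$$\frac{e^{nf(g)}}{4(n+1)^\nu}\Big[\int w(x)\,\tau_x(Z)^{\otimes m}dx+O(e^{-cn})\Big],\qquad w(x)=|\chi F_x|_n^2(g),$$
with the remainder measured in trace norm.

From (B.4) we have $\int w\,dx\asymp n^{-\nu}$ and $\int w|Z|^2dx\lesssim n^{-\nu-1}$. From (7) and (B.3) we have $\|\tau_x(Z)^{\otimes m}-\rho^{\otimes m}\|_1\lesssim\sqrt n\,|Z|^2$. The conditional error is therefore $O(n^{-1/2})$, and the success probability is $\asymp n^{-2\nu}e^{nf(g)}$. These estimates are uniform over the purifications $g$, so averaging over them gives (B.2). ∎

## Appendix C. The construction for Theorem 5.1

**Coordinates.** After unitaries at the input and output, the Bloch matrix is $\pm\mathrm{diag}(\eta,\eta_2,\eta_3)$ with $\eta\le\eta_2\le\eta_3\le1$. Dephase each noisy copy about the $x$ axis by the factor $\eta/\eta_2$. The matrix becomes $\pm\mathrm{diag}(\eta,\eta,\xi)$ with $\eta\le\xi\le1$. Call the resulting noisy state $\sigma$.

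Choose $a\in[0,1]$ with $\xi^{-2}=a+(1-a)\eta^{-2}$, and let $\alpha$ be the state with Bloch vector $(0,0,\sqrt a)$. Let $\rho$ have Bloch vector $\mathbf r$ and least eigenvalue $\lambda$. Put
$$v=1-a\xi^2r_z^2,\qquad b=\big(r_x^2+r_y^2+(1-a\xi^2)r_z^2\big)^{1/2}.$$
Direct computation gives
$$v-b^2=4\lambda(1-\lambda),\qquad v-\eta^2b^2=4\det\sigma,\qquad v=4\operatorname{Tr}(\alpha\sigma)\big(1-\operatorname{Tr}\alpha\sigma\big).$$

For $v>0$ let $\zeta=(1-b/\sqrt v)/2\in[0,1/2]$. Then $\lambda(1-\lambda)=v\zeta(1-\zeta)$. Hence $\lambda$ is a function of $(v,\zeta)$ with $\lambda\le\zeta$, and
$$\lambda=t\zeta,\qquad t=t(v,\zeta):=\frac{v(1-\zeta)}{1-\lambda}\le v.\tag{C.1}$$
Defining $s(\zeta)$ by $\tanh s=\eta(1-2\zeta)$, we also have
$$2\operatorname{Tr}(\alpha\sigma)\operatorname{Tr}(\alpha\sigma^{-1})-1=\cosh2s .\tag{C.2}$$
The function $\vartheta(\zeta)=2s(0)-2s(\zeta)$ is smooth with positive derivative on $[0,1/2]$. It satisfies $\vartheta(\zeta)=\beta\zeta+O(\zeta^2)$, with $\beta$ as in (5).

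**Lemma C.1.** *Let $I=I_m\to\infty$ be integers. For each $m$ take finitely many weights $w_k>0$ and integers $i_k\in[0,I]$. There is a heralded measurement of $(2+o(1))I$ copies of $\sigma$, with positive success probability for every $\rho$, whose conditional outcome law is within $o(1)$ in total variation of the law proportional to $w_ke^{-i_k\vartheta(\zeta)}$. This holds uniformly over states with $v\ge m^{-2}$ and $\zeta\le1/4$.*

*Proof.* Let $P_j$ be the Jacobi polynomial $P_j^{(2,0)}$. We use two classical facts. The kernel $P_j(2|\langle x,y\rangle|^2-1)$ on unit vectors of $\mathbb C^4$ is positive definite, being a zonal spherical function of $\mathbb{CP}^3$ [20]. Uniformly for $s$ in compact subsets of $(0,\infty)$,
$$P_j(\cosh2s)=c(s)\,j^{-1/2}e^{2js}(1+o(1))\qquad(j\to\infty),\tag{C.3}$$
where $c(s)>0$ [21, Theorem 8.21.7].

Since $\operatorname{Tr}\alpha U=\langle\alpha^{1/2},U\alpha^{1/2}\rangle$, the function
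$$U\longmapsto P_j\big(2\operatorname{Tr}(\alpha U)\operatorname{Tr}(\alpha U^{-1})-1\big)$$
is positive definite on $SU(2)$. It is an even polynomial of degree at most $2j$ in the entries of $U$. Its Fourier coefficients are therefore positive semidefinite and supported on the integer spins at most $j$.

For even $n\ge2j$ all these spins occur in $U^{\otimes n}$, so the function equals $\operatorname{Tr}W_jU^{\otimes n}$ for some $W_j\ge0$. The identity extends holomorphically to $SL_2(\mathbb C)$. By homogeneity and (C.2),
$$\operatorname{Tr}W_j\sigma^{\otimes n}=(\det\sigma)^{n/2}P_j(\cosh2s).$$

Take $n=2(I+\lceil\sqrt I\rceil)$ and $j_k=i_k+\lceil\sqrt I\rceil$. Use the effects $w_k\sqrt{j_k}\,e^{-2j_ks(0)}W_{j_k}$, scaled by a common factor so that their sum is at most $\mathbf 1$. The outcome law follows from (C.3).

The success probability is positive whenever $v>0$, so it has a positive minimum $p_0$ on $\{v\ge m^{-2}\}$. On failure, declare success anyway with probability $p_0/m$ and return a fixed outcome. This covers $v=0$, and changes the conditional law by at most $1/m$ when $v\ge m^{-2}$. ∎

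**The protocol.** Put $T=\lceil\sqrt{\log m}\rceil$ and $\delta=(mT)^{-1/2}$. Measure three disjoint blocks of copies.

1. Use $mT$ copies for ordinary tomography, giving a state $\hat\rho$ with $\mathbb E|\hat\rho-\rho|^2\lesssim\delta^2$. Measure $\{\alpha,\mathbf 1-\alpha\}$ on another $mT$ copies. If $\hat\pi$ is the frequency of the first outcome, set $\hat v=4\hat\pi(1-\hat\pi)$. Put $\hat\zeta=(1-b(\hat\rho)/\sqrt{\hat v})_+/2$ and $\hat t=t(\hat v,\hat\zeta)$, both taken as $0$ if $\hat v=0$.

2. Apply Lemma C.1 with $w_k=\binom Tk$ and $i_k=mk$ for $0\le k\le T$. Call the outcome $k_2$.

3. For $1\le k\le m/2$ put $y_k=m\vartheta(k/m)/\beta$, and let $y_*$ be the largest of these numbers. Apply Lemma C.1 with $w_k=e^{-y_k}$ and $i_k=\lfloor(m/\beta)\log(y_*/y_k)\rfloor$. Call the outcome $k_3$.

The first two blocks use $O(mT)$ copies. The third uses $(2/\beta+o(1))m\log m$, and $2/\beta=(1-\eta^2)/(2\eta)$. Declare success if blocks 2 and 3 both succeed. Conditioned on success, the blocks remain independent and the law of block 1 is unchanged.

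If the least eigenvalue of $\hat\rho$ exceeds $1/8$, output $\hat\rho^{\otimes m}$. Otherwise choose $k'$ by the first applicable rule:

- (i) if $\hat\zeta>T^{-1/3}$, draw $k'\sim\mathrm{Bin}(m,\hat\zeta)$;
- (ii) if $k_2\ge\sqrt T$, draw $k'\sim\mathrm{Bin}(m,\check\zeta)$, where $\check\zeta=\min\{1,|\log(T/k_2-1)|/(\beta m)\}$;
- (iii) set $k'=k_3$.

Then draw $k\sim\mathrm{Bin}(k',\hat t)$. Output, in uniformly random order, $k$ copies of the eigenvector of $\hat\rho$ with the smaller eigenvalue and $m-k$ copies of the other eigenvector.

**Error analysis.** It suffices to show that the error vanishes along an arbitrary sequence of states, and we may pass to subsequences. The symbols $O_P$ and $o_P$ denote bounds in probability, conditioned on success.

The output $\hat\rho^{\otimes m}$ is used with vanishing probability unless $\lambda\ge1/16$. In that case its error is $O_P(T^{-1/2})$ by (7).

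The other branch is used with vanishing probability unless $\lambda\le1/4$, which we now assume. The two eigenbases then differ by a unitary $U=\mathbf 1+O_P(\delta)$. If $k$ had law $\mathrm{Bin}(m,\lambda)$, the output would be $(U\rho U^*)^{\otimes m}$. Comparing purifications shows that this is within $O_P(\sqrt m\,\delta)=o_P(1)$ of $\rho^{\otimes m}$. It remains to prove that, given blocks 1 and 2, the law of $k$ is within $o_P(1)$ of $\mathrm{Bin}(m,\lambda)$.

If $mv\to0$, then $m\lambda\to0$ and $\mathbb Ek\le m\mathbb E\hat v\le mv\to0$, which proves the claim. Otherwise we may assume that $mv$ is bounded below. Put $\delta'=\delta/\sqrt v=O(T^{-1/2})$. Since $\hat v=v+O_P(\delta\sqrt v)$ and $b$ is Lipschitz in $\rho$,
$$\hat\zeta=\zeta+O_P(\delta'),\qquad\hat t/t=1+O_P(\delta').\tag{C.4}$$
The second estimate uses that $t/v$ is smooth and bounded below near the set $\{\lambda\le1/4\}$. Recall that the distance between $\mathrm{Bin}(m,q')$ and $\mathrm{Bin}(m,q)$, for $q\le1/2$, tends to zero if $m|q'-q|\to0$ or $m(q'-q)^2/q\to0$.

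*Rule (i).* This is used with vanishing probability unless $\zeta\ge T^{-1/3}/2$. Then $k\sim\mathrm{Bin}(m,\hat t\hat\zeta)$, and (C.1) and (C.4) give
$$\frac{m(\hat t\hat\zeta-\lambda)^2}\lambda=O_P\Big(\frac{m\lambda\delta'^2}{\zeta^2}\Big)=O_P\Big(\frac1{T\zeta}\Big)=o_P(1).$$

For the other two rules we may assume $\zeta\le2T^{-1/3}$, so that Lemma C.1 applies. Since $m\lambda\delta'^2\le1/T$, the law $\mathrm{Bin}(m,\hat t\zeta)$ is within $o_P(1)$ of $\mathrm{Bin}(m,\lambda)$. It therefore suffices to compare the law of $k'$ with $\mathrm{Bin}(m,\zeta)$.

*Rule (ii).* Up to $o(1)$ in total variation, $k_2\sim\mathrm{Bin}(T,q)$ with $q=1/(1+e^{m\vartheta(\zeta)})\le1/2$. If $Tq$ is bounded, the rule is used with vanishing probability. If $Tq\to\infty$, then $\log(T/k_2-1)=m\vartheta(\zeta)+o_P(1)$. In this case $m\vartheta(\zeta)\le\log T$ eventually, so $m\vartheta(\zeta)=\beta m\zeta+o(1)$. Hence $m|\check\zeta-\zeta|=o_P(1)$.

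*Rule (iii).* If $m\zeta$ is bounded, then $q$ is bounded below and the rule is used with vanishing probability. So assume $m\zeta\to\infty$, and put $y=m\vartheta(\zeta)/\beta\sim m\zeta$. Rounding $i_k$ changes the weights by factors $e^{O(\zeta)}=1+o(1)$. The law of $k_3$ is thus within $o(1)$ of the law proportional to $y_k^{\,y}e^{-y_k}$, or equivalently to
$$\exp\Big[-y\Big(\frac{y_k}y-1-\log\frac{y_k}y\Big)\Big].\tag{C.5}$$

Let $z=(k-m\zeta)/\sqrt{m\zeta}$. For bounded $z$ we have $y_k-y=(1+o(1))(k-m\zeta)$, so (C.5) equals $e^{-z^2/2}+o(1)$. For all $k$ we have $|y_k-y|\asymp|k-m\zeta|$, so (C.5) is at most $e^{-c\min(z^2,|z|)}$ for a constant $c>0$.

By dominated convergence, the law of $k_3$ is within $o(1)$ of the discretized normal law with mean and variance $m\zeta$. The same holds for $\mathrm{Bin}(m,\zeta)$ by the local limit theorem, because $\zeta\to0$ and $m\zeta\to\infty$. As $k_3$ is independent of blocks 1 and 2, this completes the proof. ∎
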